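# Facet separation with an inexact linear program

Claude

*Autonomous unpublished manuscript*

**Abstract** Conforti and Wolsey showed that if the origin is interior to a polyhedron $P\subseteq\mathbb R^n$, one suitably normalized linear program almost surely yields a facet violated by a given point outside $P$. We determine the cost of this task when the linear program is slightly wrong. Let $n\ge2$ and $0<\varepsilon\le1$, let the data be integers bounded by $2^L$ with $L\ge20\log_2(n/\varepsilon)$, and suppose that $P$ is accessed only by solving the linear program for points of one's choice. If the normalization is correct up to a factor $1+\varepsilon$, the worst-case number of solves needed is $\Theta(nL/\log(nL/\varepsilon))$ for deterministic algorithms and $\Theta(L/\log(L/\varepsilon))$ for randomized ones. Searching along one ray attains both bounds. If instead the normalization is exact but the program is solved only within a factor $1+\varepsilon$, an algorithm with at most $nL/6$ random bits needs $\Omega(nL/\log(nL/\varepsilon))$ solves even to guarantee a positive probability of success.

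**Keywords** Separation problem · Facets · Normalization · Oracle complexity · Newton's method · Randomization

**Mathematics Subject Classification** 90C57 · 90C60 · 68Q17

## 1 Introduction

Given a polyhedron $P$ and a point $x^*\notin P$, the *facet separation problem* asks for a facet-defining inequality of $P$ that $x^*$ violates. Conforti and Wolsey [9] move the origin into the relative interior of $P$, bound the right-hand side of the cut, and maximize the violation. This one linear program almost surely gives a facet, or an improper face if $x^*$ is outside the affine hull of $P$. Its dual is one-dimensional, and they ask whether this leads to efficient methods.

The question matters most when their LP is not the one available. A cut generator may come with its own normalization, or it may stop short of optimality. In this paper we study the following problem:

> If the separation LP is only approximately normalized, or only approximately solved, how many times must it be solved to obtain a violated facet?

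We show that an error of one percent in the normalization already changes the answer. For coefficients bounded by a sufficiently large polynomial in the dimension $n$, the number of solves rises from one to $\Theta(n)$ for deterministic algorithms, and to $\Theta(\log n/\log\log n)$ for randomized algorithms. The lower bounds apply to every algorithm that learns about $P$ only through the LP, whatever points it submits and however long it computes. The upper bounds come from the one-dimensional viewpoint, which is therefore optimal in this model.

Section 2 describes the model and Sect. 3 outlines the results. In Sect. 4 we prove matching bounds for an inexact normalization. In Sect. 5 we treat arbitrary scalings of the constraints and approximate solutions of the correctly normalized LP. Section 6 lists some open questions.

### 1.1 Relation to earlier work

Walter [17] also uses an interior point to formulate an LP that gives a violated facet. Balas and Perregaard [1] survey normalizations of cut-generating LPs. Fischetti et al. [11] show that, when the sum of the multipliers is bounded, scaling and redundant constraints can lead to weak cuts. Brandenberg and Stursberg [5] study the selection of facet-defining cuts in Benders' algorithm.

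Several methods reach a facet through a sequence of optimization problems, for instance those of Cadoux [6] and Chvátal et al. [8]. Grötschel et al. [12, Sect. 6.5] obtain facets from a separation oracle in oracle-polynomial time. These are upper bounds. We are not aware of an earlier lower bound on the number of calls to a cut generator needed to obtain a facet.

Our algorithms combine known tools. The analysis of Newton's method follows Radzik [16]; see Dadush et al. [10] for an accelerated version. The random perturbation is that of the isolation lemma of Mulmuley et al. [14], in the form given by Klivans and Spielman [13].

Our contribution is the lower bounds. Constructing an instance in response to an algorithm's queries is the method of Nemirovski and Yudin [15]; see [3,4] for mixed-integer versions. Their bounds concern finding a feasible or near-optimal point, whereas here an interior point is given. Lower bounds on the randomness needed for isolation, in which a weight vector is drawn without seeing the instance, go back to Chari et al. [7]. Theorem 2 is a bound of this kind for adaptive algorithms.

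## 2 Discussion of inexact separation LPs

Logarithms are to base 2, except for $\ln$. Let $\Delta$ be a positive integer and $L=\log\Delta$. An *instance* consists of:

- a system $Ax\le b$ with rows $a_ix\le b_i$, whose entries are integers of absolute value at most $\Delta$, with $b>0$;
- a point $x^*=p/q$ outside $P=\{x\in\mathbb R^n:Ax\le b\}$, where $p\in\mathbb Z^n$, $\|p\|_\infty\le\Delta$ and $q\in\{1,\dots,\Delta\}$.

Thus $0\in\operatorname{int}(P)$. The system may contain redundant rows.

Write a cut as $uAx\le ub$ with $u\ge0$. Since $b>0$, the LP of [9] for a point $x$ reduces to

$$\max\{u(Ax-b):\ ub\le1,\ u\ge0\}.\tag{1}$$

Its value is $\max\{0,\psi(x)-1\}$, where

$$\rho_i(x)=a_ix/b_i,\qquad \psi(x)=\max_i\rho_i(x).$$

A standard alternative bounds the sum of the multipliers:

$$\max\{u(Ax-b):\ u\mathbf 1\le1,\ u\ge0\}.\tag{2}$$

Call $\max_ib_i/\min_ib_i$ the *spread* of the instance. We have

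$$ub\le\min_ib_i\ \Longrightarrow\ u\mathbf 1\le1\ \Longrightarrow\ ub\le\max_ib_i .$$

So the spread measures the distance between the two normalizations. When it equals 1, the two LPs coincide up to scaling.

For $x\notin P$, a basic optimal solution of (2) selects a most violated row. We therefore consider two oracles.

- The *exact oracle*, called at $x\in\mathbb R^n$, reports that $x\in P$ if this is so. Otherwise it returns an inequality $a_ix\le b_i$ that maximizes the violation $a_ix-b_i$. Our upper bounds allow any tie-breaking rule. Our lower bounds hold when the first such row is returned.
- An *$\varepsilon$-approximate oracle* is a fixed function of $x$ that does the same, except that the violation of the returned row need only be $1/(1+\varepsilon)$ times the maximum. We use it only for instances of spread 1, where it solves (1) approximately.

An algorithm knows $n$, $\Delta$, $\varepsilon$ and $x^*$, and has access to $(A,b)$ only through the oracle. It *succeeds* if it outputs a facet-defining inequality violated by $x^*$. The output need not be a row that the oracle has returned. Calls are counted in the worst case. An algorithm that can read and rescale the rows is outside this model, since it can simply solve (1).

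*Example 1* Consider the system

$$100x_1\le100,\qquad100x_2\le100,\qquad51x_1+51x_2\le102,$$

of spread $1.02$. At $x^*=(2,2)$ the violations are $100$, $100$ and $102$. So (2) returns the redundant third row on a whole neighborhood of $x^*$, and a small random perturbation does not help. However, if we perturb $x^*$ to $c=(2.01,2)$ and then scale $c$ until the third row is tight, a second call returns the facet $x_1\le1$.

## 3 Outline of the main results

Throughout the paper we assume

$$n\ge2,\qquad0<\varepsilon\le1,\qquad\Delta\ge(n/\varepsilon)^{20}.\tag{3}$$

The table gives the number of calls to the exact oracle that are necessary and sufficient. Randomized algorithms must succeed with probability at least $1/2$ on every instance.

| Spread | Deterministic | Randomized |
|---|---|---|
| $1$ | $1$ | $1$ |
| at most $1+\varepsilon$ | $\Theta\big(nL/\log(nL/\varepsilon)\big)$ | $\Theta\big(L/\log(L/\varepsilon)\big)$ |
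| arbitrary | $\Theta(nL/\log n)$, if $L\le n^{O(1)}$ | $\Theta(L)$ |

The first line is the result of [9] combined with a standard perturbation. The second is Theorem 1, which also determines the number of rounds needed when calls are made in parallel. The third is Corollary 1. Theorem 2 concerns approximate oracles and bounds the number of random bits that a fast algorithm must use.

The idea of the deterministic lower bound is as follows. We identify an inequality $yx\le1$ with the point $y$, and keep a large set $X$ of integer points that may still become facets. A call at $x$ singles out the points of $X$ that are almost most violated. If there are few, we discard them. If there are many, we answer with a point deep inside their convex hull, so that the answer remains redundant after later discards. Each answer is scaled slightly more than all later rows, which makes it exactly the most violated row of the final system.

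## 4 Analysis of the inexactly normalized LP

### 4.1 Searching along one ray

For an integer vector $c$, two distinct values $\rho_i(c)$ differ by at least $1/\Delta^2$. We use this fact several times.

**Proposition 1** *Let $U$ be a positive integer, $z\in\{1,\dots,U\}^n$ and $c=3n\Delta^3U\,p+z$. Then $\psi(c)>1$, and every row attaining $\psi(c)$ is violated by $x^*$. All these rows define a facet of $P$*

1. *always, if $z_j=(3\Delta^2)^{j-1}$ for all $j$ and $U=z_n$;*
2. *with probability at least $1-1/\Delta$, if $U\ge3n\Delta^3$ and $z$ is uniformly distributed.*

*Proof* Let $I$ be the set of rows attaining $\psi(p)$. They are violated by $x^*$, and $\psi(p)>q\ge1$. Since $|\rho_i(z)|\le n\Delta U$, we get $\psi(c)>1$. Distinct values of $3n\Delta^3U\rho_i(p)$ differ by at least $3n\Delta U$. Hence the rows attaining $\psi(c)$ are those that maximize $\rho_i(z)$ over $I$.

They are also the rows that are tight at the point $c/\psi(c)\in P$. So they define a facet if they all have the same vector $a_i/b_i$.

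In case 1, suppose $a_i/b_i\ne a_k/b_k$. Then $b_ka_i-b_ia_k$ is a nonzero integer vector with entries of absolute value at most $2\Delta^2$. Its product with $z$ is nonzero, so $\rho_i(z)\ne\rho_k(z)$.

In case 2, fix all coordinates of $z$ except $z_j$. Then $\max_{i\in I}\rho_i(z)$ is a convex piecewise linear function of $z_j$ with at most $3\Delta^2$ different slopes. Two maximizers can have different values of $a_{ij}/b_i$ only if $z_j$ is a breakpoint. This has probability at most $3\Delta^2/U$, and we sum over $j$. □

**Proposition 2** *Let $c\in\mathbb Z^n$ satisfy $\psi(c)>1$, and let $H=\ln(n\Delta^3\|c\|_\infty)$. Using only calls at positive multiples of $c$, one can find a row attaining $\psi(c)$*

1. *with at most $2+2H/\ln(eH/\lambda)$ calls to the exact oracle, if the spread is at most $e^\lambda$, where $0<\lambda\le\ln\Delta$;*
2. *in at most $2+H/\ln(R+1)$ rounds of $R$ simultaneous calls to the exact oracle;*
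3. *with at most $1+H/\ln(1+1/\varepsilon)$ calls to an $\varepsilon$-approximate oracle, if the spread is 1.*

*Proof* For 1 we use Newton's method. Set $\sigma_0=1$ and make call $t$ at $c/\sigma_{t-1}$. If this point is in $P$, then $t\ge2$ and the last returned row attains $\psi(c)$. Otherwise let $a^tx\le b^t$ be the answer, and put

$$h_t=a^tc-\sigma_{t-1}b^t>0,\qquad\sigma_t=a^tc/b^t=\sigma_{t-1}+h_t/b^t .$$

Suppose that $k+1\ge2$ rows are returned. As row $t$ is most violated at call $t$,

$$h_{t+1}=(a^{t+1}c-\sigma_{t-1}b^{t+1})-h_t\frac{b^{t+1}}{b^t}\le h_t\Big(1-\frac{b^{t+1}}{b^t}\Big)\le h_t\ln\frac{b^t}{b^{t+1}}$$

for $t=1,\dots,k$. These $k$ logarithms are positive and have sum at most $\lambda$, so their product is at most $(\lambda/k)^k$. Since $h_1\le n\Delta\|c\|_\infty$ and $h_{k+1}\ge1/\Delta$, we obtain $k\ln(k/\lambda)\le H$.

Let $\beta=H/\lambda\ge1$ and $k_0=2H/\ln(e\beta)$. From $\ln(e\beta)\le2\sqrt{\beta/e}$ we get $k_0/\lambda\ge\sqrt{e\beta}$, and hence $k_0\ln(k_0/\lambda)\ge H$. The function $k\ln(k/\lambda)$ is increasing for $k\ge\lambda$. Therefore $k\le k_0$, which proves 1.

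For 2, observe that $c/\sigma\in P$ if and only if $\sigma\ge\psi(c)$. We keep an interval $(\sigma,\sigma']$ containing $\psi(c)$, initially $(1,n\Delta\|c\|_\infty]$. Each round divides its length by $R+1$. After $\lceil H/\ln(R+1)\rceil$ rounds the length is below $1/\Delta^2$. Then any row violated by $c/\sigma$ attains $\psi(c)$, and one more call finds such a row.

For 3 we use Newton's method again. As all $b_i$ are equal, $\sigma_t-\sigma_{t-1}\ge(\psi(c)-\sigma_{t-1})/(1+\varepsilon)$. So each call divides $\psi(c)-\sigma_t$ by at least $1+1/\varepsilon$. Once this difference is below $1/\Delta^2$ with $t\ge1$, it is zero. □

In case 2 of Proposition 1 we take for $U$ the least admissible power of two, so that $O(nL)$ random bits are used. Then

$$H=\Theta(nL)\ \text{ for the deterministic }c,\qquad H=\Theta(L)\ \text{ for the random }c.\tag{4}$$

If the spread is 1, a single exact call at the deterministic $c$ returns a violated facet.

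### 4.2 A family of instances

Put

$$N=\lceil\Delta^{1/3}\rceil,\qquad X_0=\{1,\dots,N\}^n,\qquad W=\lceil nL/\varepsilon\rceil,\qquad\mu=1+\frac1{2W}.$$

By (3) we have $L\ge20$, $W\ge20n$, $n^4/\varepsilon\le\Delta^{1/5}$ and $8L\le\Delta^{2/5}$. Hence

$$2n^3WN\le8L\,(n^4/\varepsilon)\,\Delta^{1/3}\le\Delta.\tag{5}$$

For $y\in n^{-3}\mathbb Z^n$ with $\|y\|_\infty\le N$ and $w\in\{1,\dots,2W\}$, let $[y,w]$ denote the row

$$(n^3w\,y)\,x\le n^3w .$$

We call $w$ its *weight*. By (5), its entries are integers of absolute value at most $\Delta$. Its violation at $x$ is $n^3w\,\ell_x(y)$, where $\ell_x(y)=yx-1$. The *bounding rows* are $[-e_j,w]$ for $j=1,\dots,n$. We take $x^*=\mathbf 1$.

*Remark 1* Let $\emptyset\ne X\subseteq X_0$. Suppose a system consists of the bounding rows, a row for each $y\in X$, and any further rows for points of $\operatorname{conv}(X)$. Whatever the weights, it defines the polytope

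$$\{x:\ x\ge-\mathbf 1,\ yx\le1\text{ for all }y\in X\},$$

which does not contain $x^*$. Every facet-defining inequality violated by $x^*$ is a positive multiple of $yx\le1$ for some $y\in X$. So on these instances we may regard the output of an algorithm as a point of $X_0$, and the algorithm fails if this point is not in $X$.

We need two auxiliary facts. The first supplies a deep point with a small denominator. It combines the usual Helly argument for centerpoints (see [4]) with the *flatness theorem*: a nonempty compact convex set in $\mathbb R^d$ with no integer point has width at most $d^{5/2}$ along some nonzero integer vector. This is [2, Theorem VII.8.3]; a set without interior can first be slightly enlarged.

**Lemma 1** *For every finite nonempty $Y\subset\mathbb Z^n$ there is a point $g\in n^{-3}\mathbb Z^n$ such that $g\in\operatorname{conv}(Y\setminus D)$ for every set $D$ with $|D|<|Y|/(n+1)^2$.*

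*Proof* Let $d$ be the dimension of $\operatorname{aff}(Y)$. We prove by induction on $d$ that the claim holds for all $|D|<\delta:=|Y|/(d+1)^2$. The case $d=0$ is trivial. For $d\ge1$, an affine unimodular transformation allows us to assume $Y\subset\mathbb Z^d$.

Let $K$ be the intersection of the polytopes $\operatorname{conv}(Y\setminus D)$ over all $D\subseteq Y$ with $|D|<\delta$. It is defined by finitely many inequalities, each violated by fewer than $\delta$ points of $Y$. Any $d+1$ of them have a common solution in $Y$, so $K\neq\emptyset$ by Helly's theorem. If $K$ meets $n^{-3}\mathbb Z^d$, we are done.

Otherwise the flatness theorem gives a nonzero $v\in\mathbb Z^d$ such that the minimum $\alpha$ and the maximum $\alpha'$ of $vy$ over $K$ satisfy $\alpha'-\alpha\le d^{5/2}/n^3<1$. By LP duality, each of $vy\ge\alpha$ and $vy\le\alpha'$ is implied by at most $d$ of the inequalities defining $K$. So the set $Y'$ of points of $Y$ satisfying both has size

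$$|Y'|\ge|Y|-2d\delta>d^2\delta .$$

As $vy$ is an integer on $Y'$, it is constant there. Thus $\operatorname{aff}(Y')$ has dimension at most $d-1$, and the induction hypothesis for $Y'$ gives the required point. □

For $x\in\mathbb R^n$ and $j\in\mathbb Z$, the $j$-th *layer* of $x$ is

$$\{y\in X_0:\ \mu^j\le\ell_x(y)<\mu^{j+1}\}.$$

The second fact is a variant of a lemma of Goemans, see [16] and [10, Lemma 3.5].

**Lemma 2** *Every $x\in\mathbb R^n$ has at most $6W^2$ nonempty layers.*

*Proof* List the nonempty layers from the highest down, and pick a point from every $(2W+1)$-th one, starting with the first. Since $\mu^{2W}\ge2$, the picked points satisfy $0<\ell_x(y^{i+1})\le\ell_x(y^i)/2$.

Suppose there are at least $s=\lceil2nL\rceil$ of them. The $2^s$ subset sums of $\ell_x(y^1),\dots,\ell_x(y^s)$ are distinct. Hence so are the subset sums of the vectors $(y^i,1)$, which lie in $\{0,\dots,sN\}^{n+1}$. By (5), $sN+1\le3WN\le\Delta$. Thus $2^s\le\Delta^{n+1}$, that is, $s\le(n+1)L$, a contradiction.

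So fewer than $2nL\le2W$ points are picked, and there are at most $2W(2W+1)\le6W^2$ nonempty layers. □

For $X\subseteq X_0$, let $C(X,x)$ be the intersection of $X$ with the highest layer of $x$ that meets $X$. If no layer meets $X$, let $C(X,x)=\emptyset$; in that case $\ell_x\le0$ on $\operatorname{conv}(X)$. Otherwise

$$\ell_x(g)>0\ \text{ and }\ \ell_x(y)<\mu\,\ell_x(g)\qquad\text{for all }g\in\operatorname{conv}(C(X,x)),\ y\in\operatorname{conv}(X).\tag{6}$$

### 4.3 A lower bound for deterministic algorithms

**Proposition 3** *Let $R,T\ge1$ be integers with*

$$(T+1)(\log R+4\log W)\le nL/3.\tag{7}$$

*Consider a deterministic algorithm that makes $T$ rounds of at most $R$ simultaneous calls to the exact oracle, and then outputs at most $R$ inequalities. There is an instance of spread at most $1+\varepsilon$, with at most $n+(n+2)RT$ rows, on which none of the outputs defines a facet violated by $x^*$.*

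*Proof* Put

$$\theta_t=(W^4R)^{T+1-t}\quad(0\le t\le T+1),\qquad w_t=W+T+1-t\quad(1\le t\le T+1).$$

By (7), $\theta_0\le|X_0|$ and $T\le nL\le\varepsilon W$. So all the weights $w_t$ lie between $W$ and $(1+\varepsilon)W$, and $w_t\ge\mu w_{t+1}$.

*The construction.* Start with $X=X_0$ and a list consisting of the bounding rows of weight $w_1$. The calls of round $t$ are determined by the earlier answers. We process them in three steps.

1. While some call $x$ of this round has $0<|C(X,x)|<\theta_t$, delete $C(X,x)$ from $X$. Let $X_t$ be the resulting set.
2. For each call $x$ of this round with $C(X_t,x)\ne\emptyset$, apply Lemma 1 to $C(X_t,x)$. Append the row $[g,w_t]$ for the resulting point $g$.
3. Answer every call of the round as the exact oracle would for the current list.

After round $T$, delete the output points from $X_T$, and call the remaining set $X_{T+1}$.

*The appended points stay in the convex hull.* In round $t$, each layer of each call is deleted at most once. By Lemma 2, at most $6W^2R\theta_t$ points are deleted in this round. For $0\le t\le T$, the number of points deleted after round $t$, outputs included, is therefore at most

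$$6W^2R(\theta_{t+1}+\dots+\theta_{T+1})<12W^2R\,\theta_{t+1}=\frac{12\,\theta_t}{W^2}\le\frac{\theta_t}{(n+1)^2}.$$

The case $t=0$ shows that $X_{T+1}\ne\emptyset$. A point $g$ appended in round $t$ comes from a set of at least $\theta_t$ points. Hence $g\in\operatorname{conv}(X_{T+1})$ by Lemma 1.

At most $RT$ points were appended. By Carathéodory's theorem, they lie in the convex hull of a nonempty set $X'\subseteq X_{T+1}$ with $|X'|\le(n+1)RT$. We complete the system by appending $[y,w_{T+1}]$ for all $y\in X'$. Its spread and number of rows are as claimed.

*The answers are correct for the final system.* Let $x$ be a call of round $t$. Every row appended after that round has the form $[y,w]$ with $y\in\operatorname{conv}(X_t)$ and $w\le w_{t+1}$. If $C(X_t,x)=\emptyset$, no such row is violated by $x$. Otherwise let $[g,w_t]$ be the row appended for $x$. By (6),

$$w\,\ell_x(y)<w_{t+1}\,\mu\,\ell_x(g)\le w_t\,\ell_x(g).$$

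So the later rows do not change the answer at $x$.

The algorithm thus runs on the final system exactly as in the construction. None of its outputs lies in $X'$, and Remark 1 completes the proof. □

*Remark 2* An algorithm with $r$ random bits can be run on all $R=2^r$ random strings in parallel. So if it makes at most $T\ge1$ calls and $(T+1)(r+4\log W)\le nL/3$, there is an instance of spread at most $1+\varepsilon$ on which it fails for every random string.

### 4.4 A lower bound for randomized algorithms

With unlimited randomness, the hard instances need only one variable.

**Proposition 4** *Let $m$, $Q$ and $w_0>w_1>\dots>w_m$ be positive integers such that $w_s\ge(1+1/Q)w_{s+1}$ for all $s<m$, and $2w_0(4Q)^m\le\Delta$. Every randomized algorithm that makes at most $m/10$ calls to the exact oracle succeeds with probability less than $1/2$ on some instance of spread $w_0/w_m$.*

*Proof* Let $B=4Q$. Draw digits $d_1,\dots,d_m$ independently and uniformly from $\{0,\dots,B-1\}$, and set

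$$y_s=B^m+\sum_{i=1}^sd_iB^{m-i}\qquad(0\le s\le m).$$

The instance has the rows $w_sy_sx_1\le w_s$ and the point $x^*=\mathbf 1$. Its only facet is $y_mx_1\le1$. By averaging, it suffices to show that a deterministic algorithm succeeds on this random instance with probability less than $1/2$.

Calls with $x_1\le0$ give no information. For a call with $x_1>0$ put $\tau=1/x_1$, so that row $s$ has violation $x_1w_s(y_s-\tau)$. Say that $s$ *settles* the call if $|y_s-\tau|\ge QB^{m-s}$.

We claim that the answer is then determined by $d_1,\dots,d_s$. For $s'>s$ we have $y_s\le y_{s'}<y_s+B^{m-s}$. If $\tau\ge y_s+QB^{m-s}$, row $s'$ is not violated. If $\tau\le y_s-QB^{m-s}$, then

$$w_{s'}(y_{s'}-\tau)<w_{s+1}(1+1/Q)(y_s-\tau)\le w_s(y_s-\tau).$$

This proves the claim.

At each call we expose new digits in order, at least one, until the index of the last exposed digit settles the call or no digits remain. Given $d_1,\dots,d_{s-1}$, at most $2Q$ of the $4Q$ values of $d_s$ fail to settle the call. So each call exposes at most two digits in expectation, and the whole run exposes at most $m/5$ in expectation.

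By Markov's inequality, $d_m$ is exposed with probability at most $1/5$. If it is not exposed, it remains uniform given the exposed digits, which determine the output. The success probability is thus at most $1/5+1/B<1/2$. □

We can now put the upper and lower bounds together.

**Theorem 1** *Assume (3), and consider instances of spread at most $1+\varepsilon$ accessed through the exact oracle.*

1. *For $1\le R\le\Delta^n$, the least number of rounds of at most $R$ calls in which a deterministic algorithm can succeed on all instances is*
$$\Theta\left(\frac{nL}{\log(nLR/\varepsilon)}\right).$$
*In particular, the least number of calls is $\Theta(nL/\log(nL/\varepsilon))$. This holds already for polytopes given by $O(n^2L)$ rows.*
2. *The least number of calls with which a randomized algorithm can succeed with probability at least $1/2$ on every instance is*
$$\Theta\left(\frac{L}{\log(L/\varepsilon)}\right).$$

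*The implied constants are absolute. Both bounds are attained by algorithms whose calls lie on a single ray from the origin.*

*Proof* The upper bounds follow from Propositions 1 and 2 with $\lambda=\varepsilon$, together with (4). For part 1 we take the better of the first two methods in Proposition 2. The additive constants are absorbed because $nL/\varepsilon\le\Delta$ and $R\le\Delta^n$.

For the lower bound in part 2, put

$$V=\lceil L/\varepsilon\rceil,\qquad m=\lfloor L/\log(8V)\rfloor-1,\qquad w_s=V+m-s,\qquad Q=2V.$$

By (3), $\log(8V)\le3+\log L+L/20\le L/2$. Hence $1\le m\le L\le\varepsilon V$. It follows that $w_0/w_m\le1+\varepsilon$, that $w_s\ge(1+1/Q)w_{s+1}$, and that $2w_0(4Q)^m\le(8V)^{m+1}\le\Delta$. By Proposition 4, more than $m/10=\Omega(L/\log(L/\varepsilon))$ calls are needed.

In particular, a deterministic algorithm that always succeeds needs $T\ge1$ rounds. By Proposition 3,

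$$2T\ge T+1>\frac{nL}{3(\log R+4\log W)},$$

which is the lower bound in part 1. For $R=1$, the instances of Proposition 3 are polytopes with $O(n^2L)$ rows. □

## 5 Further aspects

We first remove the bound on the spread. We then keep the normalization of [9] and relax optimality instead.

### 5.1 Arbitrary scaling of the rows

**Corollary 1** *Let $n\ge2$ and $\Delta\ge n^{20}$, and consider all instances, accessed through the exact oracle. The least number of calls for a randomized algorithm is $\Theta(L)$. For a deterministic algorithm it is $O(nL/\log n)$ and $\Omega(nL/\log(nL))$, and so it is $\Theta(nL/\log n)$ when $L$ is bounded by a fixed polynomial in $n$.*

*Proof* The spread is at most $\Delta$. So Proposition 1, Proposition 2 with $\lambda=\ln\Delta$, and (4) give the upper bounds. The deterministic lower bound is Theorem 1 with $\varepsilon=1$. For the randomized one, apply Proposition 4 with $m=\lfloor(L-1)/3\rfloor$, $w_s=2^{m-s}$ and $Q=1$. □

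Thus, for polynomially bounded $L$, a normalization that is wrong by any fixed factor greater than 1 costs a deterministic algorithm as many calls, up to a constant, as an arbitrary scaling of the rows.

### 5.2 Solving the correctly normalized LP approximately

For approximate oracles, the trade-off between calls and random bits is much more severe than the one in Remark 2: the two quantities add instead of multiplying.

**Theorem 2** *Assume (3), let $W=\lceil nL/\varepsilon\rceil$, and consider instances of spread 1 accessed through an $\varepsilon$-approximate oracle.*

1. *Suppose an algorithm uses at most $r$ random bits and at most $T$ calls, where*
$$r+5T\log W<nL/3 .$$
*Then there are an instance and an $\varepsilon$-approximate oracle for it on which the algorithm fails for every random string.*
2. *Without randomness, $O(nL/\log(2/\varepsilon))$ calls suffice. With $O(nL)$ random bits, $O(L/\log(2/\varepsilon))$ calls suffice for success probability at least $1-1/\Delta$.*

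*Proof* Part 2 follows from Propositions 1 and 2 and (4). For part 1 we construct sets $X_0\supset X_1\supset\cdots$, each with a system and an oracle. The system of stage $i$ consists of the bounding rows of weight 1 and the rows $[y,1]$ for all $y\in n^{-3}\mathbb Z^n\cap\operatorname{conv}(X_i)$.

*The oracle of stage $i$.* For each $x$ with $C(X_i,x)\ne\emptyset$ we define a point $g_i(x)$. If $i\ge1$ and $g_{i-1}(x)\in\operatorname{conv}(C(X_i,x))$, we keep $g_i(x)=g_{i-1}(x)$. Otherwise we make a *new choice*: $g_i(x)$ is the point given by Lemma 1 for $C(X_i,x)$.

At $x$, the oracle examines the bounding rows and, if $g_i(x)$ is defined, the row $[g_i(x),1]$. It returns the first most violated of these, or reports that $x\in P$ if none is violated. By (6) and $\mu\le1+\varepsilon$, this oracle is $\varepsilon$-approximate.

*The next stage.* If the algorithm fails at stage $i$ for every random string, we stop. Otherwise it succeeds for some string, and by Remark 1 its output is a point $y\in X_i$. We put $X_{i+1}=X_i\setminus\{y\}$. It remains to prove that we stop before the set becomes empty.

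*Each point receives few different answers.* Fix $x$, and consider two consecutive new choices for $x$, at stages $i<i'$, that are made in the same layer. Then $C(X_{i'},x)$ is a subset of $C(X_i,x)$ whose convex hull misses $g_i(x)$. By Lemma 1,

$$|C(X_{i'},x)|\le\Big(1-\frac1{(n+1)^2}\Big)|C(X_i,x)| .$$

So the number of new choices in one layer is at most $1+(n+1)^2\ln|X_0|\le(n+1)^2W$. Apart from the rows $[g_i(x),1]$, only one answer is possible at $x$, namely the one determined by the bounding rows. By Lemma 2, the number of different answers at $x$ over all stages is at most

$$6(n+1)^2W^3+1\le W^5 .$$

*Counting the outputs.* For a fixed random string, each call is determined by the earlier answers. The runs with this string over all stages therefore form a tree of depth at most $T$ in which every node has at most $W^5$ children. Over all strings and stages, the algorithm thus produces at most

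$$2^rW^{5T}<\Delta^{n/3}\le|X_0|$$

different outputs. The deleted points are distinct outputs, so the set never becomes empty. □

With at most $nL/6$ random bits, at least $nL/(30\log W)$ calls are therefore needed to guarantee a positive probability of success. If $\varepsilon\le1/(nL)$, then $\log W=\Theta(\log(2/\varepsilon))$, and this matches the deterministic upper bound. In that range, $nL/6$ random bits save only a constant factor, while $O(nL)$ random bits save a factor of order $n$. Unlike those of Theorem 1, the hard systems used here may have exponentially many rows even for sequential algorithms.

## 6 Final remarks

In the oracle model, one LP suffices for facet separation when the normalization of [9] is imposed exactly and the LP is solved exactly. If either requirement is relaxed by a fixed factor, no constant number of solves suffices. The following questions remain open.

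- Does the additive trade-off of Theorem 2 also hold for the exact oracle with spread $1+\varepsilon$? We have proved only the weaker bound of Remark 2.
- For an approximate oracle with fixed $\varepsilon$, the deterministic complexity lies between $\Omega(nL/\log(nL))$ and $O(nL)$. Which bound is correct?
- What happens when the normalization bounds a norm of the cut coefficients, so that the optimal cuts depend on $P$ and not on its description?
- Do similar lower bounds hold for the structured LPs that arise from split disjunctions and fixed charge networks?
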